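# Network Resource Sharing with Instantaneous Reciprocity: Tight Bounds on the Distance from Pareto Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ operators with equal private shares of a resource. Any subset of them may pool resources, without payments, provided that its members contribute equally. Utilities are concave and monotone, and interference never helps. The *loss* of an outcome is the factor by which an unconstrained scheduler could shrink the resource while leaving nobody worse off. If every operator must do at least as well as with her private share, we prove that the unavoidable worst-case loss is exactly
$$\rho_N=N\Big/\int_0^1\prod_{i=1}^{N-1}(1+x/i)\,dx .$$
This number lies between $H_N-1$ and the harmonic number $H_N$. We give two games whose guarantees come arbitrarily close to $H_N$, for all groups of operators at once. The first is a one-shot game with coupled strategy constraints, in which equilibria exist and every equilibrium meets the bound. The second is a sequence of yes/no votes over all subsets. In it, $\alpha$-fair operators who follow a simple aspiration strategy meet the bound and never fall below their private utility, however the others vote. For fixed accuracy, $\alpha$ and number of users, each makes $O(\log N)$ agreements. If operators may be made worse off, the best loss that can be guaranteed for all groups at once is $(1/4+o(1))\ln N$. If nobody may be worse off than in a common pool, the worst-case loss is $N$.

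## I. Introduction

A spectrum sharing protocol is useful only if operators who pursue their own interests end up using the spectrum well. Uncoordinated one-shot play can fail badly in this respect [2]. One remedy is to repeat the game, with punishments [2] or with a record of favors [3]. Another is *instantaneous reciprocity* [4], where every favor is returned within the same sharing period, so that neither money nor trust is needed.

Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen [1] extended instantaneous reciprocity to simultaneous agreements among all subsets of $N$ operators. They showed that their game has a Nash equilibrium and that greedy sequential bidding converges. Their simulations nearly matched a centralized scheduler for two operators and left a gap for four. They asked for a proof of near Pareto optimality. Their greedy rule, however, can lose a factor $N/2$ (Section III). The question is therefore how close to Pareto optimality a reciprocal protocol can come, and which protocol gets there.

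The closest guarantees come from cost sharing. With money, splitting the cost of an excludable public good equally leads to a harmonic welfare loss [5], and logarithmic bounds are known for stable partitions into cost-sharing groups [6]. Without money, Onyeze, Lin, Banerjee and Tardos [7] run a cost-sharing mechanism with an artificial currency. For additive values drawn independently over time, they show that a particular approximate equilibrium is within a factor $H_N$ of the core. They also show that this is tight for their construction when it is built from suitable truthful mechanisms. In their model, the value of a good does not depend on who else uses it. An operator's utility does depend on this, and it is not additive when she serves several users.

In this paper we answer the question of [1] in the worst case. All results assume concave, monotone utilities that do not benefit from interference.

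1. **Every equilibrium is within a harmonic factor.** Under a multiplicative resolution rule, with each player responsible for her own reciprocity constraint, equilibria exist. All of them have loss at most $H_N/(1-\epsilon)$ (Theorem 1).
2. **The factor is reached by voting.** Operators with $\alpha$-fair schedulers who follow an aspiration strategy, and vote on all subsets, reach loss $(1+\epsilon)^3H_N$. They need no knowledge of each other, and their number of agreements is logarithmic in $N$. The guarantee holds for any group that follows the strategy, whatever the others do (Theorem 2 and Corollary 1).
3. **No voluntary protocol does appreciably better.** Starting from private shares, the optimal worst-case loss is exactly $\rho_N>H_N-1$ (Theorem 3). The lower bound holds for single-link operators and for every protocol, even one that knows all utilities. Starting from a common pool, the optimal worst-case loss is $N$ (Proposition 2).
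4. **Compulsion saves only a factor of four.** If players may be made worse off, the optimal worst-case loss over all groups is $\frac14\ln N+O(\ln\ln N)$ (Theorem 4).

Several ingredients are borrowed. Removing dissenters one at a time, and the harmonic sum that results, come from [5]. The equilibria of Theorem 1 resemble Drèze's fixed-price equilibria [8], and our minimum bid acts like Selten's trembles [9]. The aspiration strategy is related to budget pacing [10] and to aspiration dynamics in matching [11]. Efficiency of pacing without convergence was proved for auctions in [12]. A set-aside budget and the proportional fairness criterion in (9) are used in [13].

Sections II and III set up the model and the one-shot game, whose equilibria are analyzed in Section IV. Section V treats the sequential game, and Section VI applies it to $\alpha$-fair operators. Section VII determines the optimal worst-case losses, and Section VIII concludes. Two longer proofs are in the appendices.

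## II. System Model

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal P_n$ be the family of subsets containing $n$. A *pattern* $\mathbf b\ge0$ assigns a band of width $b_S$ to each nonempty $S\subseteq\mathcal N$, and all members of $S$ use this band simultaneously. We write $\|\mathbf b\|=\sum_S b_S$, and $\mathbf e_S$ for a unit band of $S$. Also, $H_k=\sum_{i=1}^k1/i$ and $H_0=0$.

We scale the model of [1] so that the resource has $N$ units. The set $\mathcal F$ of *reciprocal* patterns is then given by
$$\sum_{S\in\mathcal P_n}\frac{b_S}{|S|}=1\qquad\text{for all }n.\tag{1}$$
The default is $\mathbf b^0=\sum_n\mathbf e_{\{n\}}$ in the mutual renting game (MRG), and $N\mathbf e_{\mathcal N}$ in the resource pool game (RPG). We consider the MRG unless stated otherwise.

The utility $g_n$ depends only on the bands in $\mathcal P_n$. Throughout, it is continuous, concave and nondecreasing on the nonnegative orthant, and strictly increasing in $b_{\{n\}}$. Removing interferers does no harm:
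$$g_n(\mathbf b+t\mathbf e_{S'})\ge g_n(\mathbf b+t\mathbf e_S)\qquad\text{for }n\in S'\subseteq S,\ t\ge0.\tag{2}$$
A pattern is *voluntary* if it gives every player at least her default utility.

We record two consequences of these assumptions. First, given a pattern $\mathbf c$ and a set $D$, let $\mathbf c|_D$ be obtained by removing the players outside $D$ from every band. For $n\in D$, (2) gives $g_n(\mathbf c|_D)\ge g_n(\mathbf c)$, and the left side of (1) at $\mathbf c|_D$ equals
$$s_n(D)=\sum_{S\in\mathcal P_n}\frac{c_S}{|S\cap D|}.\tag{3}$$

Second, let $\mathbf p_n=(p_{nS})_{S\in\mathcal P_n}$ be a supergradient of $g_n$ at a pattern $\mathbf b$ with $b_S>0$ whenever $|S|\ge2$. The supergradient inequality in the directions $\mathbf e_S$ and $\mathbf e_{S'}-\mathbf e_S$ gives
$$p_{n\{n\}}>0,\qquad p_{nS'}\ge p_{nS}\ge0\quad\text{for }n\in S'\subseteq S.\tag{4}$$
Moreover, $g_n(\mathbf c)\ge g_n(\mathbf b)$ implies $\mathbf p_n\cdot\mathbf c\ge\mathbf p_n\cdot\mathbf b$.

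## III. Problem Formulation as $N$-Person Game

### A. The loss of a pattern

For a nonempty group $A\subseteq\mathcal N$, say that $\mathbf c$ *matches* $\mathbf b$ on $A$ if $g_n(\mathbf c)\ge g_n(\mathbf b)$ for all $n\in A$. The pattern $\mathbf c$ need not be reciprocal. Define
$$\ell_A(\mathbf b)=\frac{|A|}{\min\{\|\mathbf c\|:\mathbf c\text{ matches }\mathbf b\text{ on }A\}},\qquad \ell^*(\mathbf b)=\max_A\ell_A(\mathbf b).$$

The *loss* $\ell_{\mathcal N}$ is the inverse of Debreu's coefficient of resource utilization [14]. For $\mathbf b\in\mathcal F$, it equals one exactly when $\mathbf b$ is weakly Pareto optimal among all divisions of the resource. The benchmark is thus the less constrained of the two centralized schedulers in [1]. A bound on $\ell^*$ is an approximate core guarantee, since it also limits what any group could save by leaving with its own shares.

### B. Greedy bidding

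Let $g_n(\mathbf b)=\sum_{S\in\mathcal P_n}b_S$ for $n<N$, and let $g_N(\mathbf b)=b_{\{N\}}$. In Algorithm 1 of [1], the first $N-1$ players bid only for $\mathcal N$, and player $N$ bids only for $\{N\}$. A shared band cannot exceed the smallest bid of its members, so the default never changes. But $\mathbf e_{\mathcal N\setminus\{N\}}+\mathbf e_{\{N\}}$ matches the default, so the loss is at least $N/2$.

### C. Strategy space and resolution rule

Fix $0<\epsilon<1$ and put $\tau=\epsilon\,3^{1-N}$. Player $n$ bids $a_{nS}\in[\tau,2]$ for each $S\in\mathcal P_n$ with $|S|\ge2$. The bids are resolved by multiplication:
$$x_S=\prod_{n\in S}a_{nS}\quad(|S|\ge2),\qquad x_{\{n\}}=1-\sum_{S\in\mathcal P_n,\,|S|\ge2}x_S,\qquad b_S=|S|\,x_S.\tag{5}$$
Given the bids of the others, a bid of player $n$ is *allowed* if $x_{\{n\}}\ge0$. An *equilibrium point* is a profile in which every player's bid is allowed and maximizes $g_n$ among her allowed bids. Its outcome lies in $\mathcal F$.

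This is a generalized game in the sense of [15]. A deviating player must respect her own constraint, but not those of the others. She is charged only for the bands that result, so supporting a band that others do not want costs her little.

Minimum bids are always cheap. Whatever the others bid,
$$\sum_{S:\,a_{nS}=\tau}x_S\le\tau\sum_{S\in\mathcal P_n}2^{|S|-1}=\epsilon.\tag{6}$$

## IV. Existence and Efficiency of Equilibrium Points

We use the following form of Debreu's existence theorem.

**Lemma 1 ([15]).** *Let each player's strategy set be a compact convex polytope. Suppose that her allowed strategies form a nonempty compact convex set that varies continuously with the strategies of the others. Suppose also that her payoff is continuous where her strategy is allowed, and concave in her own strategy. Then an equilibrium point exists.*

**Theorem 1.** *For all utilities as in Section II, the game (5) has an equilibrium point. The outcome $\mathbf b$ of every equilibrium point satisfies $g_n(\mathbf b)\ge g_n((1-\epsilon)\mathbf b^0)$ for all $n$, and*
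$$\ell_A(\mathbf b)\le\frac{H_{|A|}}{1-\epsilon}\qquad\text{for every group }A.$$

*Proof.* The outcome is affine in each player's own bid, so her payoff is concave in it and her allowed set is compact and convex. The allowed set has a closed graph. It is nonempty and lower hemicontinuous because, by (6), bidding $\tau$ everywhere always satisfies the constraint strictly. Lemma 1 gives existence.

Now fix an equilibrium point and a player $n$. Her problem is to choose each $x_S$ with $|S|\ge2$ in an interval, and $x_{\{n\}}\ge0$, subject to $\sum_{S\in\mathcal P_n}x_S=1$. This polytope contains a point with all coordinates positive. Hence there is a supergradient $\mathbf p_n$ of $g_n$ at $\mathbf b$ such that her choice also maximizes $\sum_S|S|p_{nS}x_S$ over the polytope [16, Thm. 27.4]. All bids are positive, so (4) applies.

Let $\lambda_n$ be the multiplier of the equality constraint in this linear program. Then:

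- $\lambda_n\ge p_{n\{n\}}>0$, and $\lambda_n=p_{n\{n\}}$ if $x_{\{n\}}>0$;
- $a_{nS}=2$ if $|S|p_{nS}>\lambda_n$;
- $a_{nS}=\tau$ if $|S|p_{nS}<\lambda_n$.

The first and third properties, together with (6), give
$$\mathbf p_n\cdot\mathbf b\ge(1-\epsilon)\lambda_n\ge(1-\epsilon)p_{n\{n\}}.\tag{7}$$
By the supergradient inequality, $g_n((1-\epsilon)\mathbf b^0)\le g_n(\mathbf b)$.

Every nonempty $S$ has a member with $|S|p_{nS}\le\lambda_n$. For singletons this is the first property. For larger sets, the alternative would give $x_S\ge4$, which is not allowed.

Remove such a member from $S$, and repeat with the remaining set until it is empty. Let $k_n(S)$ be the size of the set from which $n$ is removed. By (4), $p_{nS}/\lambda_n\le1/k_n(S)$. For fixed $S$, the $k_n(S)$ are distinct positive integers, so
$$\sum_{n\in S\cap A}\frac{p_{nS}}{\lambda_n}\le H_{|A|}.$$
If $\mathbf c$ matches $\mathbf b$ on $A$, then (7) yields
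$$(1-\epsilon)|A|\le\sum_{n\in A}\frac{\mathbf p_n\cdot\mathbf c}{\lambda_n}\le H_{|A|}\|\mathbf c\|.\qquad\blacksquare$$

## V. Sequential $N$-Person Game

Theorem 1 does not say how an equilibrium is found. We now obtain essentially the same bound by a finite negotiation, in which the players send only yes/no messages.

Each player has $K$ tokens, each worth $1/K$ of her share. A *deal* on $S$ takes one token from each member and adds $|S|/K$ to $b_S$. A player without tokens must vote no. The *agenda* $\mathcal C$ is any family of nonempty sets that includes all singletons.

**Algorithm 1: Sequential voting game**

1. To *call* a set, let its members vote. If all vote yes, they make a deal. Otherwise one dissenter leaves, and the remaining set votes again. The call ends with a deal or with the empty set.
2. A *pass* calls every set in $\mathcal C$ once, in any order.
3. A *round* repeats passes until a pass produces no deal.
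4. After $T$ rounds, unused tokens become private bands.

The outcome is always reciprocal. There are at most $NK$ deals, and hence at most $NK+T$ passes.

The analysis requires that a player who gains little from each band separately cannot gain much from a combination. Let $0<\eta\le\epsilon\le1/2$. Call $g_n$ *$(\epsilon,\eta)$-regular* if it is positively homogeneous of degree one, $g_n(\mathbf e_{\{n\}})=1$, and the following holds. Let $\mathbf X,\mathbf c$ be patterns and let $0<\lambda\le\eta g_n(\mathbf X)$. If each $S\in\mathcal P_n$ with $c_S>0$ has a number $k_S>0$ with $g_n(\mathbf X+k_S\mathbf e_S)\le g_n(\mathbf X)+\lambda$, then
$$g_n(\mathbf c)\le(1+\epsilon)\lambda\sum_{S\in\mathcal P_n,\ c_S>0}\frac{c_S}{k_S}.\tag{8}$$
Section VI verifies this for $\alpha$-fair operators. A regular utility is superadditive, and (2) gives $g_n(\mathbf X)\le\|\mathbf X\|$.

We use the parameters
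$$J=\lceil10\eta^{-1}\ln(N/\epsilon)\rceil,\qquad T=\lceil J/\epsilon\rceil,\qquad K=T+J.$$

**Aspiration strategy.** Player $n$ reserves $k_0=\lceil1/\eta\rceil$ tokens for private use. She starts with the account $\mathbf X_n=k_0\mathbf e_{\{n\}}$ and the aspiration $\lambda_n=1$.

- She votes yes on $S$ exactly when she has an unreserved token and $g_n(\mathbf X_n+|S|\mathbf e_S)-g_n(\mathbf X_n)\ge\lambda_n$.
- After joining a deal on $S$, she adds $|S|\mathbf e_S$ to $\mathbf X_n$ and multiplies $\lambda_n$ by $1+\eta$.
- After each round, she divides $\lambda_n$ by $1+\eta$.

**Theorem 2.** *Let the members of $A$ have $(\epsilon,\eta)$-regular utilities and follow the aspiration strategy. However the other players vote, the outcome $\mathbf b\in\mathcal F$ satisfies $g_n(\mathbf b)\ge g_n(\mathbf b^0)$ for all $n\in A$, and*
$$\sum_{n\in A}\frac{g_n(\mathbf c)}{g_n(\mathbf b)}\le(1+\epsilon)^3\sum_Sc_SH_{|S\cap A|}\tag{9}$$
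*for every pattern $\mathbf c$ supported on $\mathcal C$. In particular, if the agenda contains all nonempty sets, then $\ell_A(\mathbf b)\le(1+\epsilon)^3H_{|A|}$.*

*Proof.* Fix $n\in A$ and write $\lambda_n=(1+\eta)^j$.

*Step 1: She never runs out of tokens.* The inequality
$$\lambda_n\le\eta\,g_n(\mathbf X_n)\tag{10}$$
holds initially. A deal raises its left side by $\eta\lambda_n$ and its right side by at least as much. The end of a round lowers its left side. So (10) always holds, and $\lambda_n\le\eta\|\mathbf X_n\|\le\eta NK$.

Put $\xi=N/\epsilon\ge4$. Since $K\le2J/\epsilon$ and $\eta J\le11\ln\xi$, we have $\eta NK\le22\xi\ln\xi\le\xi^4$. Therefore $j\le8\eta^{-1}\ln\xi$. Also $k_0\le2\eta^{-1}\ln\xi$, so $k_0+j\le J$. During round $t$, her number of deals so far is $j+t-1$. Thus at most $J+T-1<K$ of her tokens are reserved or spent.

*Step 2: She does not lose.* In the last pass of each round she refuses $\{n\}$, which by superadditivity would raise $g_n(\mathbf X_n)$ by at least one. So $j\ge1$ just before every decrease, and $j\ge0$ throughout. Each deal therefore gains at least one, as does each reserved or unused token. Hence $g_n(K\mathbf b)\ge K$, that is, $g_n(\mathbf b)\ge1=g_n(\mathbf b^0)$.

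*Step 3: Her utility covers her aspirations.* Let $\lambda_n^t$ and $\mathbf X_n^t$ be her aspiration and account in the last pass of round $t$. The integer $j$ starts at zero and stays nonnegative. Each step down from $j$ to $j-1$ can therefore be paired with the latest earlier step up from $j-1$ to $j$, and these upward steps are distinct. The deal paired with round $t$ gained at least $\lambda_n^t/(1+\eta)$. Thus $Kg_n(\mathbf b)\ge\sum_t\lambda_n^t/(1+\eta)$. By the Cauchy–Schwarz inequality and $K\le(1+\epsilon)T$,
$$\frac1{g_n(\mathbf b)}\le\frac{(1+\epsilon)^2}{T}\sum_{t=1}^T\frac1{\lambda_n^t}.\tag{11}$$

*Step 4: Refusals bound every alternative.* In the last pass of round $t$, the call of each $S\in\mathcal C$ ends with the empty set. Let $k_n^t(S)$ be the size of the set from which $n\in S$ leaves. She refused that subset of $S$, so (2) gives
$$g_n\big(\mathbf X_n^t+k_n^t(S)\,\mathbf e_S\big)<g_n(\mathbf X_n^t)+\lambda_n^t.$$
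By (10), we may apply (8) to each $n\in A$. For fixed $S$ and $t$, the $k_n^t(S)$ are distinct positive integers. Hence
$$\sum_{n\in A}\frac{g_n(\mathbf c)}{\lambda_n^t}\le(1+\epsilon)\sum_{S\in\mathcal C}c_S\sum_{n\in S\cap A}\frac1{k_n^t(S)}\le(1+\epsilon)\sum_Sc_SH_{|S\cap A|}.$$
Averaging over $t$ and using (11) proves (9). If $\mathbf c$ matches $\mathbf b$ on $A$, the left side of (9) is at least $|A|$, which gives the last claim. $\blacksquare$

The aspirations need not converge, and no deal is ever revoked. As with greedy bidding in [1], the strategy is not claimed to be a best response. The full agenda has exponential size, as do the bids in [1]. With a shorter agenda, the number of votes is polynomial in $N$, $K$ and $|\mathcal C|$, and the comparison is with every scheduler that uses those sets.

## VI. Applications: Inter-Operator Resource Sharing

Let operator $n$ serve $U_n$ users. On one unit of band $S$, she can achieve the rate vectors in a compact convex set $\mathcal R_{nS}\subset\mathbb R_+^{U_n}$ that contains zero. We assume that $\mathcal R_{nS}\subseteq\mathcal R_{nS'}$ for $n\in S'\subseteq S$, and that $\mathcal R_{n\{n\}}$ contains a positive vector. This includes the multi-transmitter model of [1, Sec. VI], with spectral efficiencies $\log_2(1+\mathrm{SINR})$, once the rate regions are closed downwards.

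An $\alpha_n$-fair scheduler [17], with $0\le\alpha_n<\infty$, maximizes $\sum_uf(r_u)$, where $f'(r)=r^{-\alpha_n}$. This sum equals $U_nf(M(\mathbf r))$, where $M$ is the power mean with exponent $1-\alpha_n$. The operator's preferences are therefore represented by
$$g_n(\mathbf b)=\max\Big\{M(\mathbf r):\ \mathbf r\in\sum_{S\in\mathcal P_n}b_S\mathcal R_{nS}\Big\}.\tag{12}$$
The mean $M$ is continuous, concave, nondecreasing and homogeneous. So $g_n$ is homogeneous and satisfies the assumptions of Section II. We scale the rates so that $g_n(\mathbf e_{\{n\}})=1$. These changes of representation do not affect the loss.

**Proposition 1.** *If $U_n\le U$, $\alpha_n\le\alpha$ and $0<\epsilon\le1/2$, then (12) is $(\epsilon,\eta)$-regular with*
$$\eta=\frac{\epsilon^2}{32(1+\alpha)(U+1)}.$$

The proof is in Appendix A. Together with Theorem 2, it gives the following.

**Corollary 1.** *Let each operator have at most $U$ users and a fairness parameter at most $\alpha$. If all follow the aspiration strategy on the full agenda, the outcome is reciprocal and voluntary, and $\ell^*\le(1+\epsilon)^3H_N$. Each operator makes*
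$$O\big((1+\alpha)\,U\,\epsilon^{-3}\ln(N/\epsilon)\big)$$
*deals, whatever the channel gains.*

## VII. Worst-Case Results

### A. Voluntary sharing from private shares

Define
$$y_j=\int_0^1\binom{x+j-1}{j}dx,\qquad B_k=\sum_{j=0}^{k-1}y_j=\int_0^1\prod_{i=1}^{k-1}\Big(1+\frac xi\Big)dx,\qquad\rho_k=\frac k{B_k}.$$
The numbers $y_0,y_1,\ldots=1,\frac12,\frac5{12},\frac38,\dots$ are the classical Adams–Bashforth coefficients. They give $\rho_2=4/3$, $\rho_3=36/23$ and $\rho_4=96/55$.

**Lemma 2.** *The $y_j$ are positive and decreasing, and*
$$\sum_{i=1}^m\frac{y_{m-i}}i=1\qquad\text{for all }m\ge1.\tag{13}$$
*The $\rho_k$ are increasing, and $H_k-1<\rho_k\le H_k$.*

*Proof.* The integrand of $y_j$ is $\prod_{i=1}^j(x+i-1)/i$, whose factors lie in $(0,1)$ for $0<x<1$. This gives positivity and both monotonicity claims. Next, for $0<z<1$,
$$\sum_jy_jz^j=\int_0^1(1-z)^{-x}dx=\frac{z}{-(1-z)\ln(1-z)}.$$
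Multiplying by $-\ln(1-z)=\sum_iz^i/i$ gives (13). Summing (13) over $m\le k$ gives $k=\sum_{j<k}y_jH_{k-j}\le H_kB_k$.

Finally, $\sum_{i<k}\ln(1+x/i)$ is concave, with value $\ln k$ and slope $H_k-1$ at $x=1$. For $k\ge2$, it follows that
$$B_k\le k\int_0^1e^{-(1-x)(H_k-1)}dx<\frac k{H_k-1}.\qquad\blacksquare$$

**Theorem 3.** *In the MRG, the following hold.*

*(i) For all utilities as in Section II, there is a voluntary $\mathbf b\in\mathcal F$ with $\ell_A(\mathbf b)\le\rho_{|A|}$ for every group $A$.*

*(ii) For every $\delta>0$, there is an SINR network of $N$ single-link operators in which the default is the only voluntary reciprocal pattern, and $\ell_{\mathcal N}(\mathbf b^0)\ge\rho_N-\delta$.*

*Proof.* (i) A *$D$-agreement* is a pattern supported on subsets of $D$ that satisfies (1) for all $n\in D$. Let $V(D)$ be the set of $\mathbf v\in\mathbb R^N$ such that some $D$-agreement gives every $n\in D$ at least $v_n$. This set is nonempty, closed and downward closed. It constrains only the coordinates in $D$, and it is bounded above in them.

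For such sets, Scarf's theorem [18] gives a point of $V(\mathcal N)$ that lies in the interior of no $V(D)$, provided that the game is balanced. This means that $\bigcap_{\delta_D>0}V(D)\subseteq V(\mathcal N)$ whenever $\delta_D\ge0$ and $\sum_{D\ni n}\delta_D=1$ for all $n$. To check it, take $D$-agreements $\mathbf b^D$. Then $\sum_D\delta_D\mathbf b^D\in\mathcal F$, and each player's bands in this pattern are a convex combination of her bands in the agreements that involve her. Concavity gives the inclusion.

We obtain $\mathbf b\in\mathcal F$ such that no $D$-agreement is strictly better for all members of $D$. Taking singletons shows that $\mathbf b$ is voluntary.

Let $\mathbf c$ match $\mathbf b$ on $A$, and put $k=|A|$. Every nonempty $D\subseteq A$ has a member with $s_n(D)\ge1$, in the notation of (3). Otherwise, adding private bands to $\mathbf c|_D$ would give a $D$-agreement that is strictly better for all of $D$. By removing such members one at a time, we can relabel $A$ as $\{1,\dots,k\}$ so that $s_t(\{1,\dots,t\})\ge1$ for every $t\le k$.

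Multiply the $t$-th inequality by $y_{k-t}$ and add. If $S\cap A=\{t_1<\dots<t_m\}$, the coefficient of $c_S$ is $\sum_{i=1}^my_{k-t_i}/i$. Since $k-t_i\ge m-i$, Lemma 2 shows that this is at most one. Hence $B_k\le\|\mathbf c\|$, as required.

(ii) Give every link the signal-to-noise ratio $\gamma>0$. Receiver $n$ hears each transmitter $n'<n$ at $1+2\gamma$ times the noise level, and does not hear transmitters $n'>n$. After normalization,
$$g_n(\mathbf b)=\sum_{S\in\mathcal P_n}b_S\,\mu_{|S\cap\{1,\dots,n\}|},\qquad\mu_k=\frac{\ln\!\big(1+\frac{\gamma}{k+2\gamma(k-1)}\big)}{\ln(1+\gamma)}.$$
For $k\ge2$, the inequalities $x/(1+x)<\ln(1+x)<x$ give
$$\mu_k<\frac{1+\gamma}{k+2\gamma(k-1)}\le\frac1k.$$
Also, $\mu_k\to1/k$ as $\gamma\to0$.

Suppose that $\mathbf b\in\mathcal F$ has a shared band of positive width, and let $n$ be the largest player in any such band. She is the largest member of every band that she uses. So $g_n(\mathbf b)<\sum_{S\in\mathcal P_n}b_S/|S|=1$, and $\mathbf b$ is not voluntary.

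Now take $\mathbf c=\sum_{s=1}^Ny_{s-1}\mathbf e_{\{s,\dots,N\}}$, which has $\|\mathbf c\|=B_N$. By (13),
$$g_n(\mathbf c)=\sum_{i=1}^ny_{n-i}\,\mu_i\longrightarrow1\qquad\text{as }\gamma\to0.$$
Thus $(1+o(1))\mathbf c$ matches the default on $\mathcal N$. $\blacksquare$

The factor $H_N$ in Corollary 1 is therefore within an additive one of the best guarantee of any voluntary protocol. In (9), it cannot be lowered at all for such a protocol: in the same network, $\sum_ng_n(\mathbf e_{\mathcal N})/g_n(\mathbf b^0)\to H_N$.

### B. Voluntary sharing from a common pool

**Proposition 2.** *In the RPG, there is always a voluntary $\mathbf b\in\mathcal F$ with $\ell_{\mathcal N}(\mathbf b)\le N$. No smaller bound holds, even for single-link operators.*

*Proof.* Let $\mathbf b$ maximize $\sum_ng_n$ over the voluntary reciprocal patterns. If some $\mathbf c$ with $\|\mathbf c\|<1$ matched it on $\mathcal N$, then $g_n(\mathbf b)\le g_n(\|\mathbf c\|\mathbf e_{\{n\}})<g_n(\mathbf e_{\{n\}})$ for every $n$. The all-private pattern would then contradict maximality.

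For the lower bound, let link 1 have signal-to-noise ratio $\gamma$ and hear every other transmitter at the noise level. By (1), its normalized utility is an average, with weights $b_S/|S|$, of the numbers
$$\frac{|S|\ln(1+\gamma/|S|)}{\ln(1+\gamma)}.$$
These increase strictly with $|S|$ and are at most $1+\gamma$. So $N\mathbf e_{\mathcal N}$ is the only voluntary reciprocal pattern.

Let the other links hear no interferer except transmitter 1, and hear it so strongly that their normalized default utilities are at most $\gamma$. Then $(1+\gamma)\mathbf e_{\{1\}}+\gamma\mathbf e_{\mathcal N\setminus\{1\}}$ matches the default. The loss is at least $N/(1+2\gamma)$. $\blacksquare$

### C. Compulsory sharing

A regulator might impose a reciprocal pattern that harms some players. For the loss over all groups, this changes the leading constant but not the order.

**Theorem 4.** *Over all utilities as in Section II,*
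$$\sup_{g_1,\dots,g_N}\ \inf_{\mathbf b\in\mathcal F}\ \ell^*(\mathbf b)=\tfrac14\ln N+O(\ln\ln N)\qquad\text{as }N\to\infty.$$
*The lower bound holds for linear utilities with coefficients in $\{0,1\}$.*

The proof is in Appendix B.

## VIII. Conclusion

We have determined the worst-case cost of instantaneous reciprocity for concave, monotone utilities that do not benefit from interference. For voluntary sharing, it is exactly $\rho_N$ from private shares and $N$ from a common pool, so the choice of default rights matters greatly. From private shares, nearly the optimal factor holds at every equilibrium of a one-shot game with coupled constraints. It is also reached by $\alpha$-fair operators who vote according to the aspiration strategy. Two questions remain open. One is whether the voting guarantee extends to all concave utilities. The other is how much an operator can gain by departing from the strategy.

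## Appendix A: Proof of Proposition 1

Take $\mathbf X,\mathbf c,\lambda$ and $k_S$ as in the definition of regularity. Let $P$ be the sum in (8). If $P=0$, then $g_n(\mathbf c)=0$, so assume $P>0$.

Let $\mathbf r$ be an optimal rate vector at $\mathbf X$, and put $G=M(\mathbf r)=g_n(\mathbf X)>0$. For $\mathbf z\ge0$, define
$$\Delta(\mathbf z)=f(M(\mathbf r+\mathbf z))-f(G)=\frac1{U_n}\sum_u\big(f(r_u+z_u)-f(r_u)\big).$$
All terms are finite because $G>0$. Since $f$ is increasing and concave, $\Delta$ is nondecreasing and subadditive.

Write an optimal rate vector at $\mathbf c$ as $\sum_Sc_S\mathbf d_S$ with $\mathbf d_S\in\mathcal R_{nS}$. It equals $P\mathbf z$, where $\mathbf z$ is a convex combination of the vectors $\mathbf z_S=k_S\mathbf d_S$. We must show that $M(\mathbf z)\le(1+\epsilon)\lambda$.

The hypothesis gives $M(\mathbf r+\mathbf z_S)\le G+\lambda$, so $\Delta(\mathbf z_S)\le\lambda f'(G)$. By Carathéodory's theorem, $\mathbf z=\sum_S\theta_S\mathbf z_S$ is a convex combination with at most $U+1$ nonzero weights. Put $m=4(U+1)/\epsilon$. Since $m\mathbf z\le\sum_S\lceil m\theta_S\rceil\mathbf z_S$,
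$$\Delta(m\mathbf z)\le(m+U+1)\lambda f'(G)=(1+\epsilon/4)\,m\lambda f'(G).$$

Suppose that $M(\mathbf z)>(1+\epsilon)\lambda$. Superadditivity gives $M(\mathbf r+m\mathbf z)\ge G+(1+\epsilon)m\lambda$. Using $\lambda\le\eta G$, we get
$$\Delta(m\mathbf z)\ge(1+\epsilon)\,m\lambda f'(G+2m\lambda)\ge(1+\epsilon)\,m\lambda f'(G)\,e^{-2\alpha m\eta}.$$
Since $2\alpha m\eta\le\epsilon/4$, the two bounds imply $1+\epsilon\le e^{\epsilon/2}$. This is false for $0<\epsilon\le1/2$. $\blacksquare$

## Appendix B: Proof of Theorem 4

### Upper bound

Let $R_N$ be the largest solution of $R=3+\frac14\ln(N(R+1))$. Then $R_N=\frac14\ln N+O(\ln\ln N)$.

*Step 1: Imitating one pattern.* Fix $\mathbf c$ with $\|\mathbf c\|=1$, and disregard the players who use none of its bands. Consider patterns $\sum_Dz_D\,\mathbf c|_D$ with $z_D\ge0$ for nonempty $D$, and put $\theta_n=\sum_{D\ni n}z_D$. Let $R$ be the minimum of $\sum_n1/\theta_n$ subject to
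$$\sum_{D\ni n}z_Ds_n(D)\le1\qquad\text{for all }n.$$
The feasible set is compact, and all $\theta_n$ are positive at a minimizer. We claim that $R\le R_N$.

The Karush–Kuhn–Tucker conditions give multipliers $\kappa_n\ge0$, which vanish on slack constraints, such that
$$\sum_{n\in D}\theta_n^{-2}\le\sum_{n\in D}\kappa_ns_n(D)\qquad\text{for all }D,\tag{14}$$
with equality when $z_D>0$. Multiplying by $z_D$ and adding gives $\sum_n\kappa_n=R$.

Put $\nu_n=\kappa_n+1/N$, so that $\sum_n\nu_n\le R+1$. Number the players so that $\nu_1\le\nu_2\le\cdots$. Let $\bar\nu(S)$ be the mean of $\nu$ over $S$, with $\bar\nu(\emptyset)=0$. By (3) and (14),
$$\sum_{n\le t}\theta_n^{-2}\le Q_t:=\sum_Sc_S\,\bar\nu(S\cap\{1,\dots,t\}).$$
Since $1/\nu_t$ is nonincreasing, summation by parts gives
$$\sum_t\frac{\theta_t^{-2}}{\nu_t}\le\sum_t\frac{Q_t-Q_{t-1}}{\nu_t}.\tag{15}$$

Fix $S$ with $c_S>0$. Let $w_1\le\dots\le w_{|S|}$ be the values of $\nu$ on $S$, and let $W_k=w_1+\dots+w_k$. The coefficient of $c_S$ on the right of (15) is
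$$1+\sum_{k=2}^{|S|}\frac1{w_k}\Big(\frac{W_k}k-\frac{W_{k-1}}{k-1}\Big)=1+\sum_{k=2}^{|S|}\frac1{k-1}\Big(1-\frac{W_k}{kw_k}\Big).$$
Write $\frac1{k-1}=\frac1k+\frac1{k(k-1)}$ and use $1-x\le1/(4x)$ for $x>0$. The $k$-th term is then at most
$$\frac{w_k}{4W_k}+\frac1{k(k-1)}\le\frac14\ln\frac{W_k}{W_{k-1}}+\frac1{k(k-1)}.$$
Since $W_1\ge1/N$ and $W_{|S|}\le R+1$, the coefficient is at most $2+\frac14\ln(N(R+1))$. By the Cauchy–Schwarz inequality,
$$R^2\le\Big(\sum_n\nu_n\Big)\Big(\sum_n\frac{\theta_n^{-2}}{\nu_n}\Big)\le(R+1)\Big(2+\tfrac14\ln(N(R+1))\Big).$$
As $R^2/(R+1)\ge R-1$, the claim follows.

*Step 2: Linear utilities.* Fix $\mathbf b^+\in\mathcal F$ with all coordinates positive. Put $\mathcal F'=(1-\frac1N)\mathcal F+\frac1N\mathbf b^+$ and $R'=\frac N{N-1}R_N$. For vectors $\mathbf p=(\mathbf p_n)$ satisfying (4), let
$$\Psi_{\mathbf p}(\mathbf b,\mathbf c)=\sum_n\frac{\mathbf p_n\cdot\mathbf c}{\mathbf p_n\cdot\mathbf b},\qquad\mathbf b\in\mathcal F',\ \|\mathbf c\|=1.$$
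Given $\mathbf c$, add private bands to the pattern of Step 1 until (1) holds. This gives $\mathbf b'\in\mathcal F$ with $\mathbf p_n\cdot\mathbf b'\ge\theta_n\,\mathbf p_n\cdot\mathbf c$ for each player who uses $\mathbf c$. The corresponding point of $\mathcal F'$ has $\Psi_{\mathbf p}\le R'$.

The function $\Psi_{\mathbf p}$ is continuous, convex in $\mathbf b$ and linear in $\mathbf c$. By the minimax theorem, the convex set
$$\Gamma(\mathbf p)=\{\mathbf b\in\mathcal F':\Psi_{\mathbf p}(\mathbf b,\mathbf c)\le R'\text{ whenever }\|\mathbf c\|=1\}$$
is nonempty.

*Step 3: Concave utilities.* The compact set $\mathcal F'$ lies in the interior of the orthant. On it, the superdifferential $\partial g_n$ has nonempty convex values, a closed graph and compact range [16, Sec. 24]. The convex hull $Z_n$ of this range is compact, and its elements satisfy (4). The correspondence
$$(\mathbf b,\mathbf p)\mapsto\Gamma(\mathbf p)\times\prod_n\partial g_n(\mathbf b)$$
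on $\mathcal F'\times\prod_nZ_n$ has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(\mathbf b,\mathbf p)$. If $\mathbf c$ matches $\mathbf b$ on $A$, then
$$|A|\le\sum_{n\in A}\frac{\mathbf p_n\cdot\mathbf c}{\mathbf p_n\cdot\mathbf b}\le R'\|\mathbf c\|.$$
Thus $\ell^*(\mathbf b)\le R'=\frac14\ln N+O(\ln\ln N)$.

### Lower bound

Let $N$ be large, and put
$$q=\lceil\ln N\rceil,\qquad\omega=\frac{(q+1)^2}q,\qquad h=\Big\lfloor\frac q2\ln\frac N{\omega(q+1)^2}\Big\rfloor.$$
For $1\le j\le h$, let $m_j=\lceil q(1+1/q)^j\rceil$. Since $m_i\le(q+1)(1+1/q)^i$, summing a geometric series gives
$$\sum_{i\le j}m_i\le(q+1)^2(1+1/q)^j\le\omega m_j.\tag{16}$$

Form disjoint classes $G_1,\dots,G_h$ of players, with $|G_j|=m_hm_{h+1-j}$. By (16), $\sum_{i\ge j}|G_i|\le\omega|G_j|$. The classes contain at most $\omega m_h^2\le\omega(q+1)^2e^{2h/q}\le N$ players in total.

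Call a set *usable* if it is a singleton, or if it lies in $\bigcup_jG_j$ and has at most $m_j$ members in each $G_j$. Let $g_n(\mathbf b)$ be the total width of the usable bands that contain $n$. Nonempty subsets of usable sets are usable, so the assumptions of Section II hold.

Let $\mathbf b\in\mathcal F$, and write $G_{\ge j}=\bigcup_{i\ge j}G_i$. A usable $S$ that meets $G_j$ has $|S|\le\omega m_j+|S\cap G_{\ge j}|$ and $|S\cap G_j|\le m_j$. Therefore
$$|S\cap G_j|\le\omega m_j\frac{|S\cap G_j|}{|S|}+m_j\frac{|S\cap G_{\ge j}|}{|S|}.$$
Multiply by $b_S$, sum over these sets, and apply (1):
$$\sum_{n\in G_j}g_n(\mathbf b)\le\omega m_j|G_j|+m_j|G_{\ge j}|\le2\omega m_j|G_j|.$$

Let $A_j$ consist of the $m_h$ members of $G_j$ with the lowest utilities. Since $|G_j|\ge qm_h$, each of them has utility at most $\sigma m_j$, where
$$\sigma=\frac{2\omega}{1-1/q}=2q+O(1).$$
Arrange each $A_j$ in a cycle. For $t=1,\dots,m_h$, let $S_t$ contain, from every $A_j$, the $m_j$ consecutive members that start at position $t$. Each $S_t$ is usable, and each member of $A_j$ lies in $S_t$ for exactly $m_j$ values of $t$.

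Hence $\mathbf c=\sigma\sum_t\mathbf e_{S_t}$ matches $\mathbf b$ on $A=\bigcup_jA_j$, and
$$\ell^*(\mathbf b)\ge\frac{hm_h}{\sigma m_h}=\frac14\ln N-O(\ln\ln N).\qquad\blacksquare$$

## References

[1] S. Hailu, R. Freij-Hollanti, A. A. Dowhuszko, and O. Tirkkonen, "Network resource sharing games with instantaneous reciprocity," arXiv:1605.09194, 2016.

[2] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[3] B. Singh, S. Hailu, K. Koufos, A. A. Dowhuszko, O. Tirkkonen, R. Jäntti, and R. Berry, "Coordination protocol for inter-operator spectrum sharing in co-primary 5G small cell networks," *IEEE Commun. Mag.*, vol. 53, 2015.

[4] S. Hailu, A. A. Dowhuszko, O. Tirkkonen, and L. Wei, "One-shot games for spectrum sharing among co-located radio access networks," in *Proc. IEEE ICCS*, 2014.

[5] H. Moulin and S. Shenker, "Strategyproof sharing of submodular costs: budget balance versus efficiency," *Econ. Theory*, vol. 18, 2001.

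[6] C.-K. Chau and K. Elbassioni, "Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy," arXiv:1511.05270.

[7] C. Onyeze, D. X. Lin, S. Banerjee, and É. Tardos, "Dynamic allocation of public goods with approximate core equilibria," arXiv:2511.04817, 2025.

[8] J. H. Drèze, "Existence of an exchange equilibrium under price rigidities," *Int. Econ. Rev.*, vol. 16, 1975.

[9] R. Selten, "Reexamination of the perfectness concept for equilibrium points in extensive games," *Int. J. Game Theory*, vol. 4, 1975.

[10] S. R. Balseiro and Y. Gur, "Learning in repeated auctions with budgets: regret minimization and equilibrium," *Manage. Sci.*, vol. 65, 2019.

[11] H. H. Nax and B. S. R. Pradelski, "Evolutionary dynamics and equitable core selection in assignment games," *Int. J. Game Theory*, vol. 44, 2015.

[12] J. Gaitonde, Y. Li, B. Light, B. Lucier, and A. Slivkins, "Budget pacing in repeated auctions: regret and efficiency without convergence," in *Proc. ITCS*, 2023; arXiv:2205.08674.

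[13] S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha, and N. Shah, "Proportionally fair online allocation of public goods with predictions," arXiv:2209.15305, 2022.

[14] G. Debreu, "The coefficient of resource utilization," *Econometrica*, vol. 19, 1951.

[15] G. Debreu, "A social equilibrium existence theorem," *Proc. Nat. Acad. Sci. USA*, vol. 38, 1952.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, 2000.

[18] H. E. Scarf, "The core of an N person game," *Econometrica*, vol. 35, 1967.
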